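# Dimension-Free Certified Unlearning for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy fine-tuning certifies unlearning for any trained network, but it perturbs every parameter and has no accuracy guarantee. We show how to remove this dependence on the dimension. First, we add the noise along directions of negative curvature only. For smooth non-convex losses, the number of such directions then replaces the number of parameters in the cost of unlearning. Second, we use this to treat norm-bounded networks of any depth and width on $d$-dimensional Gaussian inputs. The training algorithm and the labels are arbitrary, and half of the data may be deleted. The original and retrained models need only make similar predictions, up to a tolerance independent of $d$; their weights may be unrelated. For fixed norm, accuracy and privacy parameters, the method preserves test error, reads $\tilde O(d)$ retained examples and runs in time $\tilde O(d^3)$. In contrast, no fixed power of $d$ bounds the cost of retraining by statistical queries. The number of examples is optimal in $d$ up to logarithms. The cost is superpolynomial in the norm bound, which is unavoidable if one-way functions exist.

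## 1. Introduction

Machine unlearning asks that a model be updated after a deletion request so that it no longer reveals the deleted data (Cao & Yang, 2015). Retraining does this perfectly. An alternative is therefore useful only if it meets three requirements together: removal is proved, accuracy is kept, and the cost is below that of retraining.

For neural networks, Koloskova et al. (2025) met the first requirement in full generality. They fine-tune on the retained data with clipping, weight decay and Gaussian noise, and assume nothing about the loss or the training algorithm. Two obstacles separate this from the other requirements.

The first is the curse of dimensionality, which those authors name as a limitation. The norm of the noise grows as the square root of the number of parameters, and accuracy collapses on larger networks (Dolgova & Stich, 2026).

The second is that the certificate holds between *any* two starting models. The method thus does about as well from an untrained model, so it is itself a retraining procedure. Dolgova & Stich (2026) point this out and instead assume that the original and retrained weights are close. However, two runs of non-convex training can end at unrelated weights. What accurate models share is their predictions.

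We show that similar predictions suffice and that the dimension need not limit accuracy. Our contributions are:

- **Dimension-free amplification by iteration** (Theorem 4.1). We give a form of noisy fine-tuning whose accuracy depends on the number of directions of negative curvature. The number of parameters enters only through a logarithm in the number of steps.
- **Accurate certified unlearning at any depth** (Theorem 4.2). On Gaussian inputs, our procedure maps any two models with similar predictions to indistinguishable weights. It preserves the risk of every norm-bounded network.
- **Separation and limits** (Theorem 4.4). Retraining by statistical queries can cost an arbitrarily large power of $d$. Any method with our guarantees needs $\Omega(d)$ retained examples and, if one-way functions exist, time superpolynomial in the norm bound.

### 1.1. Related Work

**Amplification by post-processing.** Feldman et al. (2018) compare two runs of a contractive noisy iteration by shifting the noise. Koloskova et al. (2025) replace contractivity by clipping, and Dolgova & Stich (2026) perturb one block of parameters at a time. In each case every coordinate receives the full noise. We shift the noise only along directions that may fail to contract. This idea comes from asymptotic couplings for stochastic PDEs (Hairer, 2002; Mattingly, 2002), where the unstable directions form a fixed subspace. Ours move with the iterate, so the two runs have different noise covariances. Noise shaped by second-order information also appears in Golatkar et al. (2020), under a quadratic approximation of the loss.

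**Certified unlearning.** Accuracy guarantees are well developed for convex losses (Guo et al., 2020; Neel et al., 2021; Sekhari et al., 2021). Without convexity, most certified methods prescribe the training algorithm (Ullah et al., 2021; Chien et al., 2024; Mu & Klabjan, 2024). We know of no earlier method for deep networks that leaves training unrestricted and has a dimension-free accuracy guarantee.

**Backdoor removal and query learning.** The closest work in spirit is Goldwasser et al. (2025). They turn an accurate black-box model into a canonical one using fresh samples, when the labels are close to a Fourier-heavy function on the Boolean cube. Their features are discrete and can be identified exactly, whereas ours vary continuously in $\mathbb R^d$. Our initialization uses the gradient outer product of a smoothed model, as in the query learner of Diakonikolas et al. (2024). That step alone cannot certify unlearning, by Theorem 4.4(b).

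## 2. Problem Statement

A dataset $\mathcal D$ consists of $n$ examples $(x,y)\in\mathbb R^d\times[-1,1]$. An arbitrary algorithm $\mathcal A$ produces a model $\mathcal A(\mathcal D):\mathbb R^d\to\mathbb R$. A request specifies a forget set $\mathcal D_f$, and $\mathcal D_r=\mathcal D\setminus\mathcal D_f$ is the retain set. We write $X\approx_{\varepsilon,\delta}X'$ if $\Pr[X\in O]\le e^\varepsilon\Pr[X'\in O]+\delta$ for all measurable $O$, and likewise with $X$ and $X'$ exchanged.

**Definition 2.1.** $\mathcal U$ achieves $(\varepsilon,\delta)$-unlearning for $\mathcal A$ on $(\mathcal D,\mathcal D_f)$ if
$$\mathcal U(\mathcal A(\mathcal D),\mathcal D_r)\approx_{\varepsilon,\delta}\mathcal U(\mathcal A(\mathcal D_r),\mathcal D_r).$$

This is the definition of Koloskova et al. (2025), with their choice of certifying algorithm, stated for a given request. The model $\mathcal A(\mathcal D_r)$ is never computed.

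For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure. The Euclidean norm is $|\cdot|$. For a distribution $\mathcal P$ of examples with $x\sim N(0,I_d)$, the risk is $R(h)=\mathbb E(h(x)-y)^2$.

**Networks.** Define
$$\mathcal N_B=\{x\mapsto\varphi(Wx):\ \|W\|_F\le B,\ \varphi\text{ is 1-Lipschitz},\ |\varphi(0)|\le B\},$$
where $W$ has any number of rows. This class contains every feed-forward network $f$ with 1-Lipschitz activations, $|f(0)|\le B$ and $\|W_1\|_F\prod_{l\ge2}\|W_l\|_{\rm op}\le B$. It is convex: to represent $tf+(1-t)f'$, stack $\sqrt t\,W$ and $\sqrt{1-t}\,W'$.

Such networks can memorize. For $n=\mathrm{poly}(d)$, adding multiples of the bumps $(1-2|x-x_i|/\sqrt d)_+$ to a bounded network fits every training label. This raises $B$ by $O(1)$ and moves the function by only $e^{-\Omega(d)}$. Models with similar predictions can therefore differ completely in what they reveal.

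## 3. Algorithm

**Curvature-shaped noise.** Let $L$ be a loss computed from the retain set, on a closed convex set $\mathcal W\subseteq\mathbb R^p$ with projection $\Pi$. Let $\lambda>0$ be the weight decay. For a symmetric matrix $A$, put
$$N(A)=\min\{A+\tfrac\lambda4I,\,0\},$$
with the minimum applied to eigenvalues. Given estimates $g_t$ of $\nabla L(w_t)$ and $A_t=A_t^\top$ of $\nabla^2L(w_t)$, draw a fresh $\xi_t\sim N(0,I_p)$ and set
$$
\begin{aligned}
w_{t+1}&=\Pi\big(w_t-\gamma(g_t+\lambda w_t+\sigma_tN(A_t)\xi_t)\big),\qquad 0\le t<T,\\
w_{\rm out}&=\Pi(w_T+\sigma_T\xi_T).
\end{aligned}\tag{1}
$$
Only the last step uses isotropic noise, and its scale will be exponentially small in $T$.

**Unlearning a network.** For a matrix $A$ with $\|A\|_{\rm op}\le1$, define
$$(\Gamma_Ag)(x)=\mathbb E_{z\sim N(0,I)}\,g\big(A^\top x+(I-A^\top A)^{1/2}z\big),\qquad \Gamma_\rho=\Gamma_{\rho I}.$$
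This is a network with first layer $A$ and head $g$, in which noise tops up the covariance of the features to the identity. The procedure $\mathcal U(h,\mathcal D_r)$ has three steps. Its parameters are fixed in Appendix A.2.

1. *Sketch the model.* Let $\bar h$ be $h$ clipped to $[-C,C]$, and let $M_{\bar h}=\mathbb E[\nabla\Gamma_\rho\bar h\,(\nabla\Gamma_\rho\bar h)^\top]$. Draw $G\in\mathbb R^{d\times r}$ with independent $N(0,1/r)$ entries. Compute an estimate $Y$ of $M_{\bar h}G$ from evaluations of $h$, and set
$$U_0=Y(Y^\top Y+\theta^2I)^{-1/2}.$$

2. *Form the retain loss.* Cut each axis of $\mathbb R^r$ at the multiples of $1/q$ in $[-q,q]$. Let $(e_j)$ be the indicators of the resulting cells, scaled so that $\|e_j\|=1$. Draw a uniformly random set $S$ of $n_0$ retained examples, and put
$$\hat c_j(U)=\frac1{n_0}\sum_{(x,y)\in S}y\,(\Gamma_{\rho U}e_j)(x),\qquad \hat L(U)=-|\hat c(U)|^2.$$
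Up to an additive constant, $\hat L(U)$ estimates the risk of the best lookup table on the noisy features.

3. *Fine-tune.* Run (1) on $\hat L$ from $U_0$, over $\mathcal W=\{U\in\mathbb R^{d\times r}:\|U\|_{\rm op}\le1\}$. Release $U_{\rm out}$ and $\hat c(U_{\rm out})$. These are the weights of the model
$$h_{\rm out}=\sum_j\hat c_j(U_{\rm out})\,\Gamma_{\rho U_{\rm out}}e_j.$$

## 4. Theoretical Analysis

Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. All proofs are in Appendix A.

### 4.1. Unlearning Guarantees

**Theorem 4.1 (Curvature-shaped noise).** Let $0<\lambda\le H_-\le H$, $k\ge1$ and $K,\tau\ge0$. Suppose $L$ is $C^2$ near $\mathcal W$ and, for all $w,w'\in\mathcal W$:

- (A1) the eigenvalues of $\nabla^2L(w)$ lie in $[-H_-,H]$;
- (A2) $\|\nabla^2L(w)-\nabla^2L(w')\|_{\rm op}\le K|w-w'|+\tau$;
- (A3) at most $k$ eigenvalues of $\nabla^2L(w)$ are below $-\lambda/8$.

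Given $\Delta>0$, run (1) with
$$\gamma=\frac1{3H},\quad\kappa=\gamma\lambda,\quad\Delta_t=2\Delta e^{-\kappa t/2},\quad\sigma_t=\frac4\varepsilon\sqrt{\frac{\log(2/\delta)}\kappa}\,(1+\kappa t)\Delta_t,$$
and with estimates satisfying $|g_t-\nabla L(w_t)|\le\tau\Delta_T$ and $\|A_t-\nabla^2L(w_t)\|_{\rm op}\le\tau$. Suppose that, for a small absolute constant $c_0>0$,
$$K\Delta+\tau(1+\kappa T)^2\le\frac{c_0\,\varepsilon\lambda}{\sqrt k\,\log(2/\delta)}.\tag{2}$$
Then any two starting points in $\mathcal W$ with $|w_0-w_0'|\le\Delta$ give $w_{\rm out}\approx_{\varepsilon,\delta}w'_{\rm out}$. Moreover, $F=L+\frac\lambda2|\cdot|^2$ satisfies
$$\mathbb E\big(F(w_T)-F(w_0)\big)_+=O\Big(kH\Delta^2\,\frac{H_-^2}{\lambda^2}\,\frac{\log(2/\delta)}{\varepsilon^2}\Big),\qquad\mathbb E|w_{\rm out}-w_T|\le\sigma_T\sqrt p.$$

With exact derivatives and a Lipschitz Hessian, one takes $\tau=0$. Then $p$ appears only in $\sigma_T\sqrt p$, and $O(\kappa^{-1}\log p)$ additional steps cancel it.

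The proof couples two runs. Weight decay contracts their difference except along at most $k$ directions, and a shift of the noise supplies the missing contraction there. The two noise covariances differ, but in proportion to the distance between the runs, so the contraction survives.

The next theorem assumes nothing about the weights or the Hessian of the trained model.

**Theorem 4.2 (Networks of any depth).** Let $B\ge1$, $\alpha\in(0,1/2]$ and $d\ge2$. There are
$$\eta=\frac{\varepsilon}{\mathrm{poly}(B/\alpha)\log^{3/2}(2/\delta)},\qquad\Lambda=\Big(\frac{2\log(2/\delta)}\varepsilon\Big)^{\mathrm{poly}(B/\alpha)},\qquad n_0=\lceil\Lambda d\log^5d\rceil,$$
such that $\mathcal U$ has the following properties whenever $n\ge4n_0$.

- **(i) Certificate.** With probability at least $1-\delta^d$ over independent inputs $x_1,\dots,x_n\sim N(0,I_d)$, the following holds simultaneously for all labels, all forget sets with $|\mathcal D_f|\le n/2$, and all models $h,h'$:
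$$\|h-h'\|\le\eta\quad\Longrightarrow\quad\mathcal U(h,\mathcal D_r)\approx_{\varepsilon,\delta}\mathcal U(h',\mathcal D_r).$$

- **(ii) Accuracy.** Let $\mathcal D\sim\mathcal P^n$. Let the forget set be either at most $n/2$ indices chosen independently of $\mathcal D$, or any set of at most $n/\Lambda$ examples. Let $h$ be within distance $\eta$ of a member of $\mathcal N_B$; it may depend on $\mathcal D$. Then $R(h_{\rm out})\le R(h)+\alpha$ with probability at least $1-\alpha$.

- **(iii) Cost.** $\mathcal U$ reads $n_0$ examples. It uses an expected $\Lambda^{O(1)}d^3\log^{O(1)}d$ arithmetic operations and evaluations of $h$.

The sketch converts closeness of predictions into closeness of first-layer weights. On the population, the fine-tuning loss has a Hessian whose Frobenius norm is bounded independently of $d$, which gives (A3). A violation of (A1)–(A3) on the sample would show in a projection of the inputs to a bounded number of dimensions. With $\tilde O(d)$ inputs, all such projections are nearly Gaussian. This is why (i) holds even for adversarial labels and requests.

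**Corollary 4.3 (Accurate training can be unlearned).** Take inputs and a request as in Theorem 4.2(i). Let $\mathcal A$ take values in a convex class $\mathcal C$ of functions. Suppose that on each of $\mathcal D$ and $\mathcal D_r$ it has risk at most $\inf_{\mathcal C}R+\eta^2/4$ with probability at least $1-\delta$. Then $\mathcal U$ achieves $(\varepsilon,3\delta)$-unlearning for $\mathcal A$ on $(\mathcal D,\mathcal D_f)$.

Taking $\mathcal C=\mathcal N_B$ gives a certificate and accuracy with no assumption on the distribution of the labels. If instead $\mathbb E[y\mid x]\in\mathcal N_B$, one may take $\mathcal C=L^2$, and the trained model may have any architecture.

### 4.2. Theoretical Comparison

| Method | Certifies starting models that are | Accuracy guarantee |
|---|---|---|
| Output perturbation | $\Delta$-close in weights | loss grows by $O(pH\Delta^2)$ |
| Gradient or model clipping (Koloskova et al., 2025) | arbitrary | none |
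| Block-wise noise (Dolgova & Stich, 2026) | $\Delta$-close in weights | none |
| Theorem 4.1, under (A1)–(A3) and (2) | $\Delta$-close in weights | loss grows by $O(kH\Delta^2H_-^2/\lambda^2)$ |
| Theorem 4.2, Gaussian inputs | $\eta$-close in predictions | risk grows by at most $\alpha$ |

*Table 1. Methods that leave training unrestricted. The factor $\log(2/\delta)/\varepsilon^2$ is omitted from both loss bounds.*

It remains to compare with retraining, and to ask which costs in Theorem 4.2 are necessary. A statistical query returns the population mean of a $[-1,1]$-valued function of $(x,y)$ up to a tolerance $t$. This is the standard model for lower bounds on noisy gradient methods, and $Q/t^2$ measures the cost of $Q$ queries.

**Theorem 4.4 (Separation and limits).**

- **(a) Retraining.** For every $j\ge1$ there are $B$ and $\alpha$, independent of $d$, with the following property. Any statistical query algorithm that reaches risk $\inf_{\mathcal N_B}R+\alpha$ with probability $2/3$ for every $\mathcal P$ has $Q/t^2=\Omega_j(d^{j/2})$.

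For the next two parts, fix $\varepsilon=1$, $\delta=1/10$ and $\alpha=1/100$.

- **(b) Retained examples.** Let $B=1$, and let $\eta\le1$ with $\eta^2d$ above an absolute constant. Any algorithm satisfying (i) and (ii) must read $\Omega(\eta^2d)$ labels in the worst case.
- **(c) Norm bound.** If one-way functions exist, no algorithm satisfies (i) and (ii) with $\eta\ge2^{-d/2}$ when $n$, its running time and the time to evaluate its output are all $\mathrm{poly}(d,B)$. This holds even if it receives the weights of $h$.

By (b), a method that ignores the retain set needs $\eta=O(d^{-1/2})$. This covers output perturbation in every parametrization. Access to retained data is thus what removes the curse of dimensionality.

The proof of (a) is the usual moment-matching argument, as in Diakonikolas et al. (2020). Part (c) uses punctured pseudorandom functions, which Christiano et al. (2025) used for a related impossibility result on backdoor defense.

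## 5. Conclusion and Future Work

Post-processing can certify unlearning for deep networks, preserve their accuracy, and cost far less than retraining by statistical queries. The certificate requires the original and retrained models to be close, and by the observation of Dolgova & Stich (2026) some condition of this kind is needed.

Theorem 4.2 has several limitations. It assumes Gaussian inputs and the square loss, it returns a model of a different architecture, and its constants are impractical. Theorem 4.1 keeps the architecture and makes no distributional assumption. We have not run experiments, and it remains to measure $k$ and $K$ on trained networks. Other input distributions and repeated requests are also left open.

## A. Proofs

### A.1. Theorem 4.1: Curvature-Shaped Noise

**Preliminaries.** We use Gaussian concentration in the following form. If $Z$ is a $\zeta$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2\zeta^2/2}$ for all $s$. The next two lemmas are standard.

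**Lemma A.1.** Let $\xi_0,\dots,\xi_T$ be independent standard Gaussian vectors, independent of auxiliary randomness $\mathsf r$. Let $u_t$ be a function of $(\mathsf r,\xi_0,\dots,\xi_{t-1})$, with $\sum_t|u_t|^2\le\mu^2:=\varepsilon^2/(8\log(2/\delta))$. Then for every event $O$,
$$\Pr[(\mathsf r,\xi+u)\in O]\le e^\varepsilon\Pr[(\mathsf r,\xi)\in O]+\delta/2.$$

*Proof.* Let $Z=\exp(-\sum\langle u_t,\xi_t\rangle-\frac12\sum|u_t|^2)$. Changing variables one step at a time gives
$$\Pr[(\mathsf r,\xi)\in O]=\mathbb E[Z\,1_{(\mathsf r,\xi+u)\in O}]\ge e^{-\varepsilon}\big(\Pr[(\mathsf r,\xi+u)\in O]-\Pr[Z<e^{-\varepsilon}]\big).$$
The sum $\sum\langle u_t,\xi_t\rangle$ is sub-Gaussian with parameter $\mu$, and $\mu^2\le\varepsilon$. Hence $\Pr[Z<e^{-\varepsilon}]\le e^{-\varepsilon^2/(8\mu^2)}=\delta/2$. ∎

**Lemma A.2.** Let $\phi$ be 1-Lipschitz and $A,A'$ symmetric. Then $\|\phi(A)-\phi(A')\|_F\le\|A-A'\|_F$. If $\phi(A)$ and $\phi(A')$ have rank at most $k$, then also $\|\phi(A)-\phi(A')\|_F\le\sqrt{2k}\,\|A-A'\|_{\rm op}$.

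*Proof.* Take orthonormal eigenpairs $(a_i,u_i)$ of $A$ and $(a'_j,u'_j)$ of $A'$. Then
$$|u_i^\top(\phi(A)-\phi(A'))u'_j|=|\phi(a_i)-\phi(a'_j)|\,|u_i^\top u'_j|\le|u_i^\top(A-A')u'_j|.$$
Summing squares gives the first claim. Under the rank condition, the left side vanishes outside $k$ rows and $k$ columns. Each row or column on the right has norm at most $\|A-A'\|_{\rm op}$. ∎

**Main proof.** Write $\sigma_t=\beta s_t\Delta_t$, where $s_t=1+\kappa t$ and $\beta^2=16\log(2/\delta)/(\kappa\varepsilon^2)$. Condition (2) gives $K\Delta+4\tau\le\lambda/8$. By (A3) and Weyl's inequality, $N_t=N(A_t)$ then has rank at most $k$. Also $\|N_t\|_{\rm op}\le H_-$.

*The coupling.* Let $\mathsf r$ be the randomness of the estimates. Drive the first run by $\xi_t$ and the second, marked by primes, by $\xi_t+u_t$. Put $v_t=w_t-w'_t$ and $X_t=|v_t|/\Delta_t$, so that $X_0\le1/2$. Set $u_t=v_t/\sigma_t$ as long as $X_0,\dots,X_t\le1$, and $u_t=0$ afterwards. Then
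$$\sum_t|u_t|^2\le\beta^{-2}\sum_{t\ge0}s_t^{-2}\le\frac2{\kappa\beta^2}=\mu^2.$$
If $X_t\le1$ for all $t\le T$, the last shift makes the two outputs equal. By Lemma A.1 and symmetry, it suffices to show that this happens with probability at least $1-\delta/2$.

*One step.* Suppose $X_0,\dots,X_t\le1$. Since $\Pi$ is non-expansive, $|v_{t+1}|\le|b_t+Z_t\xi_t|$, where
$$b_t=\big(I-\gamma(\lambda I+A'_t-N'_t)\big)v_t-\gamma(g_t-g'_t-A'_tv_t),\qquad Z_t=-\gamma\sigma_t(N_t-N'_t).$$
We have $A'_t-N'_t=\max\{A'_t,-\lambda/4\}$. So the matrix multiplying $v_t$ has eigenvalues in $[0,1-3\kappa/4]$. By (A2) and the accuracy of the estimates,
$$|g_t-g'_t-A'_tv_t|\le2\tau\Delta_T+(\tfrac K2|v_t|+2\tau)|v_t|\le(K\Delta+4\tau)\Delta_t\le\tfrac\lambda8\Delta_t.$$
With $\bar X_t=\max\{X_t,1/2\}$, this gives
$$|b_t|\le(1-\tfrac{3\kappa}4)X_t\Delta_t+\tfrac\kappa8\Delta_t\le(1-\tfrac\kappa2)\bar X_t\Delta_t\le\bar X_t\Delta_{t+1}.$$
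Since $\|A_t-A'_t\|_{\rm op}\le K\Delta_t+3\tau$, Lemma A.2 gives
$$\|Z_t\|_F/\Delta_{t+1}\le\zeta_t:=2\gamma\beta s_t\sqrt{2k}\,(K\Delta_t+3\tau).$$
Given $\mathsf r$ and the earlier noise, $|b_t+Z_t\xi_t|/\Delta_{t+1}$ is a $\zeta_t$-Lipschitz function of $\xi_t$. Its mean is at most $(\bar X_t^2+\zeta_t^2)^{1/2}\le\bar X_t+\zeta_t^2$. Therefore
$$X_{t+1}\le\max\{X_t,\tfrac12\}+\zeta_t^2+m_t,\tag{3}$$
where $m_t$ is a martingale difference that is conditionally sub-Gaussian with parameter $\zeta_t$. Set $m_t=0$ once some $X_s$ with $s\le t$ exceeds 1.

*All steps.* We have $\sum_ts_t^2\Delta_t^2=O(\Delta^2/\kappa)$ and $\sum_{t<T}s_t^2\le s_T^3/\kappa$. Also $\gamma^2\beta^2/\kappa=16\log(2/\delta)/(\lambda\varepsilon)^2$. By (2),
$$\sum_{t<T}\zeta_t^2=O\Big(\frac{k\log(2/\delta)}{\lambda^2\varepsilon^2}(K\Delta+\tau s_T^2)^2\Big)\le\frac1{128\log(4/\delta)}$$
when $c_0$ is small enough. By the maximal Azuma inequality, all partial sums of $(m_t)$ lie in $[-1/8,1/8]$ with probability at least $1-\delta/2$.

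On that event, suppose $X_0,\dots,X_t\le1$. Sum (3) from the last time $s\le t$ at which $X_s\le1/2$. This gives $X_{t+1}\le\frac12+\frac14+\frac14=1$, and the certificate follows by induction.

*Accuracy.* Let $z_t=g_t-\nabla L(w_t)+\sigma_tN_t\xi_t$ and $d_t=w_{t+1}-w_t$. The projection gives $\langle\nabla F(w_t)+z_t,d_t\rangle\le-|d_t|^2/\gamma$. As $F$ is $(1/\gamma)$-smooth on $\mathcal W$,
$$F(w_{t+1})-F(w_t)\le|z_t||d_t|-\frac{|d_t|^2}{2\gamma}\le\frac\gamma2|z_t|^2.$$
Now $\mathbb E|z_t|^2\le\tau^2\Delta_T^2+kH_-^2\sigma_t^2\le2kH_-^2\sigma_t^2$ and $\sum_t\sigma_t^2=O(\beta^2\Delta^2/\kappa)$. Summing gives the stated bound. Finally, $|w_{\rm out}-w_T|\le\sigma_T|\xi_T|$. ∎

### A.2. Theorem 4.2: Networks of Any Depth

**Preliminaries.** We use the Hermite expansion and Mehler's formula (Janson, 1997). A function $f\in L^2$ corresponds to symmetric tensors $(f_l)_{l\ge0}$ with $\|f\|^2=\sum_l\|f_l\|_F^2$, and $\Gamma_A$ acts on $f_l$ as $A^{\otimes l}$. Thus $\Gamma_A$ is a contraction, $\Gamma_A^*=\Gamma_{A^\top}$ and $\Gamma_A\Gamma_{A'}=\Gamma_{AA'}$. For symmetric $A$,
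$$\mathbb E[\nabla f^\top A\nabla f]=\sum_ll\,\langle f_l,(A\otimes I^{\otimes(l-1)})f_l\rangle.$$
If $0\preceq P\preceq I$, then $(I-P^{\otimes l})^2$ is at most the sum of the $l$ operators that apply $I-P$ in one slot. Hence
$$\|f-\Gamma_Pf\|^2\le\mathbb E[\nabla f^\top(I-P)\nabla f].\tag{4}$$

*Parameters.* We may assume $\delta\le\alpha/10$, since decreasing $\delta$ to this value preserves the forms of $\eta$ and $\Lambda$. Set
$$a=\frac\alpha{20},\quad\nu=\frac{a^2}{B^2},\quad\rho=\sqrt{1-\nu},\quad C=\frac{18B^3}{a^2\sqrt\nu},\quad\theta=\frac{a^4}{2B^2},\quad r=\Big\lceil\frac{120\,C^8}{\alpha\nu^4\theta^4}\Big\rceil,$$
$$q=\Big\lceil\frac{B\sqrt{2r}}a\Big\rceil,\quad\lambda=\frac ar,\quad H_0=16\Big(\frac{6\sqrt r}\nu\Big)^3,\quad k=\Big\lceil\frac{256H_0^2}{\lambda^2}\Big\rceil,\quad m=r(k+2).$$
Below, "poly" means a polynomial in $B/\alpha$. The symbol $\Lambda_0$ denotes a quantity of size $\exp(\mathrm{poly})$ that may increase from line to line. The number of cells and $\max_j\sup|e_j|$ are at most $\Lambda_0$.

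Let $[u]$ be the point nearest the origin in the closure of the cell of $u$. Using $(|s|-q)_+\le s^2/(4q)$ on the unbounded intervals, a standard Gaussian $u\in\mathbb R^r$ satisfies
$$\mathbb E|u-[u]|^2\le2r/q^2.\tag{5}$$

For $f\in L^2$, put $c_f(U)=(\langle f,\Gamma_{\rho U}e_j\rangle)_j$ and $L_f=-|c_f|^2$.

**Lemma A.3 (Population loss).** For $U\in\mathcal W$ and $0\le i\le3$, the tensor of $i$-th derivatives satisfies $\|D^ic_f(U)\|_F\le(3\sqrt r/\nu)^i\|f\|$. If $\|f\|\le4$, then $\|D^iL_f(U)\|_F\le H_0$.

*Proof.* The $e_j$ are orthonormal, so it suffices to bound the derivatives of $\Gamma_{\rho U^\top}f=(\rho^l(U^\top)^{\otimes l}f_l)_l$.

Differentiate $(U^\top)^{\otimes l}f_l$ with respect to $i$ entries of $U$, lying in rows $j_1,\dots,j_i$. The result has at most $l^i$ terms. Since $\|U\|_{\rm op}\le1$, each has norm at most that of the slice of $f_l$ with $i$ indices fixed to $j_1,\dots,j_i$. The squared norms of these slices sum to $\|f_l\|_F^2$, and there are $r^i$ choices of columns. Thus
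$$\|D^ic_f\|_F\le r^{i/2}\sup_l(l^i\rho^l)\,\|f\|,\qquad l^i\rho^l\le l^ie^{-\nu l/2}\le(3/\nu)^i.$$
Leibniz's rule and Cauchy–Schwarz give $\|D^iL_f\|_F\le(6\sqrt r/\nu)^i\|f\|^2$. ∎

Call a list of points *$\omega$-Gaussian* if, for every subspace $E$ of dimension at most $m$, its empirical distribution projected to $E$ is within Wasserstein-2 distance $\omega$ of the standard Gaussian on $E$.

**Lemma A.4 (Gaussian samples).** There is an absolute constant $C_1$ with the following property. If $\omega\le1/2$ and
$$N\ge C_1dm\,\omega^{-2}\log(m/\omega)+(m/\omega)^{C_1m},$$
then $N$ independent standard Gaussian points in $\mathbb R^d$ are $\omega$-Gaussian with probability at least $1-2e^{-N\omega^2/64}$.

*Proof.* Replace $m$ by $\min\{m,d\}$. For $V\in\mathbb R^{d\times m}$ with orthonormal columns, let $Z(V)$ be the distance between $N(0,I_m)$ and the empirical law of the $V^\top x_i$. It suffices to bound $\sup_VZ(V)$.

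Round both laws as in (5), with a grid parameter $q'$. There are $J=(2q'^2+2)^m$ cells, and the rounded laws are at expected total variation distance at most $\sqrt{J/N}$. So
$$\mathbb EZ(V)\le2\sqrt{2m}/q'+2q'\sqrt m\,(J/N)^{1/4}\le\omega/4$$
for a suitable $q'=O(\sqrt m/\omega)$. As $Z(V)$ is $N^{-1/2}$-Lipschitz in the sample, $\Pr[Z(V)>\omega/2]\le e^{-N\omega^2/32}$.

Except with probability $e^{-2N}$, the data matrix has operator norm at most $4\sqrt N$. Then $|Z(V)-Z(V')|\le4\|V-V'\|_F$. Conclude by a union bound over an $(\omega/8)$-net of size at most $(1+16\sqrt m/\omega)^{dm}$. ∎

**Lemma A.5 (Retain loss).** Let $0<\tau\le\lambda/8$ and $\omega\le\tau/\Lambda_0$. Suppose $S$ is contained in a list $S^+$ of $4n_0$ examples whose inputs are $\omega$-Gaussian. Then, for any labels, $\hat L$ satisfies (A1)–(A3) with $H=H_-=2H_0$ and $K=H_0$. On $\mathcal W$, the map $\hat L$ is $2H_0$-Lipschitz and $\hat c$ is $\Lambda_0$-Lipschitz.

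*Proof.* Give the examples of $S^+$ new labels $\tilde y$, equal to $4y$ on $S$ and 0 elsewhere. Then $\hat c_j(U)$ is the mean of $\tilde y\,\Gamma_{\rho U}e_j(x)$ over $S^+$.

Fix a subspace $E$ of dimension at most $m$. Let $(x,\tilde y)$ be a uniform example of $S^+$ with its input projected to $E$. Couple it with a standard Gaussian $z$ on $E$ so that $\mathbb E|x-z|^2\le\omega^2$. Define $f_E(z)=\mathbb E[\tilde y\mid z]$, extended to $\mathbb R^d$ by projection. Then $|f_E|\le4$.

Let $U\in\mathcal W$ and $\|V\|_F=1$, with all columns of $U$ and $V$ in $E$. Write
$$\Gamma_{\rho U}e_j(x)=\Phi_j(\rho U^\top x,\ I-\rho^2U^\top U),$$
where $\Phi_j(u,\Sigma)$ is the mean of $e_j$ under $N(u,\Sigma)$. Here $\nu I\preceq\Sigma\preceq I$. Differentiating the Gaussian density shows that all partial derivatives of $\Phi_j$ of order at most 3 are bounded by $\Lambda_0$.

For $i\le2$, let $\psi(x)$ be the $i$-th derivative of $U\mapsto\Gamma_{\rho U}e_j(x)$ in direction $V$. By the chain rule, $\psi$ is a sum of poly many products $b(x)\pi(x)$. Each $b$ is a partial derivative of $\Phi_j$ of order at most 2, so it is bounded by $\Lambda_0$ and $\Lambda_0$-Lipschitz. Each $\pi$ is a polynomial of degree at most 2 in $V^\top x$ with bounded coefficients. From
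$$b(x)\pi(x)-b(z)\pi(z)=b(x)(\pi(x)-\pi(z))+(b(x)-b(z))\pi(z)$$
we get $|\psi(x)-\psi(z)|\le\Lambda_0|x-z|(1+|x|+|z|^2)$. Cauchy–Schwarz then gives
$$|\mathbb E\,\tilde y\psi(x)-\mathbb E f_E(z)\psi(z)|\le\Lambda_0\omega.$$
So $\hat c$ and $c_{f_E}$ agree within $\Lambda_0\omega$ at $U$, together with their first two derivatives in direction $V$. By Lemma A.3 and the choice of $\omega$,
$$|D^i\hat L(U)[V^{\otimes i}]-D^iL_{f_E}(U)[V^{\otimes i}]|\le\tau/2,\qquad i=1,2.\tag{6}$$

Given any $U,U',V$, take $E$ to be spanned by their $3r\le m$ columns. Then these comparisons and Lemma A.3 give (A1), (A2) and the Lipschitz bounds.

For (A3), suppose $\nabla^2\hat L(U)$ has $k+1$ eigenvalues below $-\lambda/8$. Take $E$ to be spanned by the columns of $U$ and of the corresponding eigenvectors, so that $\dim E\le m$. By (6), the quadratic form of $\nabla^2L_{f_E}(U)$ is below $-\lambda/16$ on the unit sphere of a $(k+1)$-dimensional space. Its squared Frobenius norm then exceeds $(k+1)\lambda^2/256>H_0^2$, contradicting Lemma A.3. ∎

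**Lemma A.6 (Sketch).** Suppose $\eta\le1/\mathrm{poly}$ and that the estimate in Step 1 satisfies $\|Y-M_{\bar h}G\|_F\le\eta$.

1. If $\|h-h'\|\le\eta$ and both runs use the same $G$, then $\|U_0-U_0'\|_F\le\mathrm{poly}\cdot\eta\sqrt{\log(2/\delta)}$ with probability at least $1-\delta/10$.
2. If $f\in\mathcal N_B$ and $\|h-f\|\le\eta$, then $\|\Gamma_{\rho U_0}\Gamma_{\rho U_0^\top}f-f\|\le3a$ with probability at least $1-\alpha/10$.

*Proof.* For $f\in L^2$, define $J_f:L^2\to\mathbb R^d$ by $J_f\psi=\mathbb E[\psi\,\nabla\Gamma_\rho f]$. It is linear in $f$, and
$$M_f=J_fJ_f^*,\qquad\|J_f\|_F^2=\sum_ll\rho^{2l}\|f_l\|_F^2\le\|f\|^2/\nu.$$

*Part 1.* Clipping is a contraction, so $\|M_{\bar h}-M_{\bar h'}\|_F\le2C\eta/\nu$. By Gaussian concentration, with probability at least $1-\delta/10$,
$$\|Y-Y'\|_F\le2\eta+\frac{2C\eta}\nu\big(1+\sqrt{2\log(10/\delta)}\big).$$
The map $Y\mapsto U_0$ applies the odd, $(1/\theta)$-Lipschitz function $s/\sqrt{s^2+\theta^2}$ to the singular values. Applying Lemma A.2 to $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$ gives $\|U_0-U_0'\|_F\le\|Y-Y'\|_F/\theta$.

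*Part 2.* Write $M=M_{\bar h}$, so that $\|M\|_F\le C^2/\nu$. We have
$$\mathbb E\|MGG^\top M-M^2\|_F^2\le3\|M\|_F^4/r.$$
By the choice of $r$, this norm is at most $\theta^2/2$ with probability at least $1-\alpha/10$. On that event $\|YY^\top-M^2\|_{\rm op}\le\theta^2$, because $\eta\le1/\mathrm{poly}$.

Let $P=U_0U_0^\top$ and $Q=(I-P)^{1/2}=\theta(YY^\top+\theta^2I)^{-1/2}$. Then $\|QY\|_{\rm op}\le\theta$, so $\|QM\|_{\rm op}^2\le2\theta^2$. It follows that
$$\|QJ_{\bar h}\|_{\rm op}^2=\|QMQ\|_{\rm op}\le2\theta=a^4/B^2.$$
Write $f=\varphi(W\cdot)$. Its $L^4$ norm is at most $3B$, so clipping moves it by at most $9B^2/C$. Hence $\|\bar h-f\|\le\eta+9B^2/C\le a^2\sqrt\nu/B$, and $\|QJ_f\|_{\rm op}\le2a^2/B$.

Since $|\Gamma_\rho f(x)-\Gamma_\rho f(x')|\le|W(x-x')|$, we can write $\nabla\Gamma_\rho f=W^\top v(x)$ with $|v(x)|\le1$. Thus $J_f$ is $W^\top$ times an operator of Frobenius norm at most 1, and its nuclear norm is at most $B$. Consequently
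$$\|QJ_f\|_F^2\le\|QJ_f\|_{\rm op}\,B\le2a^2.$$
By (4), $\|\Gamma_P\Gamma_\rho f-\Gamma_\rho f\|^2\le\|QJ_f\|_F^2\le2a^2$ and $\|\Gamma_{\rho^2}f-f\|^2\le\nu B^2=a^2$. Since $\Gamma_{\rho U_0}\Gamma_{\rho U_0^\top}=\Gamma_\rho\Gamma_P\Gamma_\rho$, the triangle inequality finishes the proof. ∎

**Main proof.** We apply Theorem 4.1 with $p=dr$, the constants of Lemma A.5, and $\delta/2$ in place of $\delta$. Choose the remaining parameters in the following order.

- Take $\Delta=\varepsilon/(\mathrm{poly}\cdot\log(2/\delta))$, so that $K\Delta$ is at most half of the right side of (2). Make it small enough that the bound on $\mathbb E(F(w_T)-F(w_0))_+$, plus $2H_0\Delta$, is at most $a\alpha/10$.
- Take $\eta$ of the stated form, so that Lemma A.6 applies and its first bound is at most $\Delta$.
- Take the least $T$ with $\sigma_T\sqrt{dr}\le\Delta$. Then $1+\kappa T=O(\log(dr\beta))$, with $\beta$ as in A.1.
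- Take $\tau$ so that $\tau(1+\kappa T)^2$ is half of the right side of (2), and set $\omega=\tau/\Lambda_0$.

Then $1/\omega\le\Lambda_0(2\log(2/\delta)/\varepsilon)^{O(1)}\log^2d$. Recall that $\log^jd\le j!\,d$ for every integer $j$. So for $\Lambda$ of the stated form, Lemma A.4 applies to $N=4n_0$ with failure probability at most $\delta^{d+1}/20$.

*The subsample.* Order $\mathcal D$ uniformly at random. Realize $S$ as the first $n_0$ retained examples, and let $S^+$ be the first $4n_0$ examples. At least half of $\mathcal D$ is retained, so Hoeffding's inequality gives $S\subseteq S^+$ except with probability $e^{-n_0/2}\le\delta/20$.

By Markov's inequality, outside a set of input sequences of probability $\delta^d$, the list $S^+$ is $\omega$-Gaussian except with probability $\delta/20$ over the ordering. This exceptional set does not depend on the labels, the request or the models. Outside it, Lemma A.5 applies except with probability $\delta/10$.

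*Estimates and cost.* For independent standard Gaussians $x,z,z'$,
$$M_{\bar h}G=\frac{\rho^2}\nu\,\mathbb E\big[\bar h(\rho x+\sqrt\nu z)\,\bar h(\rho x+\sqrt\nu z')\,z\,(G^\top z')^\top\big].$$
Each entry of the integrand has second moment at most $\mathrm{poly}\cdot\|G\|_F^2$, and $\mathbb E\|G\|_F^2=d$. The median-of-means estimator reaches entrywise accuracy $\eta/\sqrt{dr}$ with an expected $\tilde O(d^2)$ draws, each costing $O(dr)$. Here $\tilde O$ hides powers of $\Lambda\log d$.

The derivatives of $\hat L$ are computed from the partial derivatives of the $\Phi_j$ at the $n_0$ examples. These are Gaussian expectations of explicit variables with variance at most $\Lambda_0$. When Lemma A.5 applies, the inputs in $S$ have second moment $O(1)$ in every direction. Estimating these expectations to accuracy $\tau\Delta_T/\Lambda_0$ then gives the accuracy required by Theorem 4.1.

By minimality of $T$, we have $1/\Delta_T=\tilde O(\sqrt d)$, so each expectation needs $\tilde O(d)$ draws. Forming and diagonalizing the Hessian costs $\tilde O(d^3)$, and $T=\tilde O(1)$. This proves (iii).

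We choose the numbers of draws so that all estimates in a run succeed except with probability $\delta/20$. In the analysis we replace any failed estimate by the exact value. This changes the law of a run by at most $\delta/20$ in total variation.

*Certificate.* Use the same $S$ and $G$ in both runs. Except with probability $\delta/5$, Lemma A.5 applies and $\|U_0-U_0'\|_F\le\Delta$. Conditionally on $S$, $U_0$ and $U_0'$, Theorem 4.1 then gives $U_{\rm out}\approx_{\varepsilon,\delta/2}U'_{\rm out}$. The released table is a function of $U_{\rm out}$ and $S$. The total additive error is at most $\delta/2+\delta/5+(1+e)\delta/20\le\delta$. This proves (i).

*Accuracy.* Let $f^*=\mathbb E[y\mid x]$, $c=c_{f^*}$ and $L=L_{f^*}$. We first show that, except with probability $\alpha/5$ and provided Lemma A.5 applies,
$$\sup_{U\in\mathcal W}|\hat c(U)-c(U)|\le a.\tag{7}$$
If the forget indices are independent of $\mathcal D$, then $S$ is an independent sample from $\mathcal P$. The summands are bounded by $\Lambda_0$, and both maps are $\Lambda_0$-Lipschitz. Hoeffding's inequality over a net of size $\Lambda_0^{d}$ gives (7) with $a/2$ in place of $a$, except with probability $\alpha/10$.

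If instead $|\mathcal D_f|\le n/\Lambda$, apply this to the first $n_0$ examples of the ordering. They differ from $S$ in an expected fraction at most $1/\Lambda$. This changes $\hat c$, uniformly in $U$, by at most $\Lambda_0/\Lambda$ in expectation. Markov's inequality gives (7).

Since $|c|\le1$, (7) implies $|\hat L-L|\le3a$ on $\mathcal W$. We now bound the risk in three steps.

First, let $f\in\mathcal N_B$ satisfy $\|h-f\|\le\eta$. Let $g$ be the projection of $\Gamma_{\rho U_0^\top}f$ onto the span of the $e_j$. The function $\Gamma_{\rho U_0^\top}f$ is $B$-Lipschitz, so by (5) it is within $a$ of $g$. Lemma A.6 gives $\|\Gamma_{\rho U_0}g-f\|\le4a$. Also $\|g\|\le\|f\|$ and $\|f^*\|\le1$. Therefore
$$-L(U_0)\ge2\langle f^*,\Gamma_{\rho U_0}g\rangle-\|g\|^2\ge2\langle f^*,f\rangle-\|f\|^2-8a,$$
that is, $\mathbb Ey^2+L(U_0)\le R(f)+8a$.

Second, $\frac\lambda2\|U_0\|_F^2\le a$. By Theorem 4.1, the choice of $\Delta$ and Markov's inequality, $\hat L(U_{\rm out})\le\hat L(U_0)+2a$ except with probability $\alpha/10$. Hence $L(U_{\rm out})\le L(U_0)+8a$.

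Third, evaluate $c$ and $\hat c$ at $U_{\rm out}$. Since $\|h_{\rm out}\|\le|\hat c|$,
$$R(h_{\rm out})\le\mathbb Ey^2-2\langle c,\hat c\rangle+|\hat c|^2=\mathbb Ey^2+L(U_{\rm out})+|\hat c-c|^2\le R(f)+17a.$$
Finally, $R(f)\le R(h)+O(B\eta)\le R(h)+a$. The failure probabilities sum to less than $\alpha$, which proves (ii). ∎

**Proof of Corollary 4.3.** Let $h=\mathcal A(\mathcal D)$ and $h'=\mathcal A(\mathcal D_r)$. Except with probability $2\delta$, both meet the risk bound. Since $(h+h')/2\in\mathcal C$, we then have
$$\|h-h'\|^2=2R(h)+2R(h')-4R\big(\tfrac{h+h'}2\big)\le\eta^2.$$
Apply Theorem 4.2(i) conditionally on $(h,h')$. ∎

### A.3. Theorem 4.4: Separation and Limits

**Part (a).** By counting dimensions, some nonzero combination $\phi$ of $\sin s,\dots,\sin((j+1)s)$ is orthogonal to all polynomials of degree below $j$. Scale it so that $|\phi|\le1$. Let $B\ge1$ bound its Lipschitz constant, and let $\alpha=\|\phi\|^2/2$.

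For a uniform unit vector $v$, take labels $y\in\{\pm1\}$ with conditional mean $\phi_v(x)=\phi(v^\top x)$, which lies in $\mathcal N_B$. The Hermite expansion gives $|\langle\phi_v,\phi_{v'}\rangle|\le|v^\top v'|^j$. For $\|\psi\|\le1$ and an independent copy $v'$ of $v$, bounding an operator norm by a Frobenius norm gives
$$\mathbb E\langle\psi,\phi_v\rangle^2\le\big(\mathbb E\langle\phi_v,\phi_{v'}\rangle^2\big)^{1/2}\le(2j/d)^{j/2}.$$

Write each query as $\psi_0(x)+y\psi_1(x)$ and answer $\mathbb E\psi_0$. The queries and the output are then independent of $v$. An answer is valid unless $|\langle\psi_1,\phi_v\rangle|>t$. An accurate output, clipped to $[-1,1]$, has inner product at least $\alpha/2$ with $\phi_v$. Markov's inequality bounds the success probability by $(Q/t^2+4/\alpha^2)(2j/d)^{j/2}$. ∎

**Part (b).** Let $(v,u)$ be a uniform orthonormal pair, and define another uniform orthonormal pair by
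$$v'=v\cos\eta+u\sin\eta,\qquad u'=v\sin\eta-u\cos\eta.$$
Put $h_v(x)=\sin(v^\top x)$, so that $h_v\in\mathcal N_1$ and $\|h_v-h_{v'}\|\le\eta$. Take labels $\pm1$ with conditional mean $h_v$, and $\mathcal D_f=\varnothing$. For an output model, let $b=\mathbb E[h_{\rm out}(x)x]$, and consider the event
$$O=\{|b-e^{-1/2}v|\le0.1,\ \ |b^\top u|\le\eta/10\}.$$

Run the algorithm on $h_v$. By (ii) and Bessel's inequality, the first condition holds with probability at least $0.99$. Given $v$, the output is independent of $u$. So $O$ has probability at least $0.98$ when $\eta^2d$ is large. By (i), it has probability at least $0.8$ when the algorithm is run on $h_{v'}$ with the same data.

On $O$, we have $|b|\le1$ and $b^\top u'\ge\frac12\sin\eta-\eta/10\ge0.3\eta$. Condition on $v'$, the inputs and the coins of the algorithm. Then $u'$ is uniform on the unit sphere of $v'^\perp$. If at most $s$ labels are read, $b$ lies in a fixed set of at most $2^s$ vectors. The spherical cap bound gives
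$$0.8\le2^s\exp\big(-(d-1)(0.3\eta)^2/2\big),$$
so $s=\Omega(\eta^2d)$. ∎

**Part (c).** One-way functions yield puncturable pseudorandom functions $\mathrm{prf}:\{\pm1\}^d\to\{\pm1\}$ (Goldreich et al., 1986; Boneh & Waters, 2013). That is, for a point $v$ chosen independently of the key, there is a punctured key that efficiently evaluates $\mathrm{prf}$ everywhere except at $v$. No efficient algorithm given this key and $v$ predicts $\mathrm{prf}(v)$ with non-negligible advantage.

Let $t=\alpha/(2d)$, and let $s(x)$ be $\min_i|x_i|/t-1$ clipped to $[0,1]$. Take labels $y=\mathrm{prf}(\mathrm{sign}\,x)$, the model $h(x)=s(x)\,\mathrm{prf}(\mathrm{sign}\,x)$, and $\mathcal D_f=\varnothing$. The model is $(1/t)$-Lipschitz and vanishes at 0, so $h\in\mathcal N_B$ with $B=\sqrt d/t=O(d^{3/2})$. Also $R(h)\le\Pr[s(x)<1]\le\alpha$.

Draw a Gaussian point $x^*$ and let $v=\mathrm{sign}\,x^*$. Let $h'$ equal $h$, except that it is zero on the orthant of $v$. Then $\|h-h'\|\le2^{-d/2}\le\eta$. From the punctured key one can build a polynomial-size ReLU network for $h'$: clip each $x_i/t$ to $[-1,1]$, simulate the Boolean circuit, and clip the result to $[-s(x),s(x)]$. The same key labels $n$ Gaussian inputs, except with probability $n2^{-d}$.

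By (ii), the output obtained from $h$ has the wrong sign at $x^*$ with probability at most $3\alpha$. By (i), the output obtained from $h'$ has the wrong sign with probability at most $3e\alpha+\delta+\delta^d<1/5$. This predicts $\mathrm{prf}(v)$ from the punctured key with probability at least $4/5-o(1)$, a contradiction. ∎
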